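# ON THE DEGREE OF CONCAVITY OF THE COVERAGE PROBABILITY OF TWO-SIDED SIMULTANEOUS CONFIDENCE BOUNDS

Claude

*Autonomous unpublished manuscript*

In normal linear regression with $k$ coefficients and $\nu$ error degrees of freedom, the $t$-quantile $q$ of the coverage probability of a simultaneous confidence bound is known to be concave in the width function. We show that for two-sided bounds, on any fixed compact range of levels, $\exp(\kappa q)$ is concave with $\kappa$ of order $\min(k,\nu)^{-1/2}$. As $\min(k,\nu)\to\infty$, the best $\kappa$ is attained asymptotically by the Scheffé bound on a subspace of dimension $\min(k,\nu/3)$. For fixed $k$ and $\nu$ and all sufficiently high levels we obtain an exact inequality, with equality for a single $t$-interval.

*Key words and phrases.* Simultaneous confidence bounds, average width, multivariate $t$-distribution, Ehrhard's inequality.

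## 1. Introduction

Naiman (1984) extended the average width optimality theorem of Bohrer (1973) by proving that coverage probability is concave on a class of sufficiently wide bounds. We determine how far this concavity can be strengthened for two-sided bounds in two ranges: at fixed levels when the dimension and the degrees of freedom are large, and at high levels when they are fixed.

In canonical coordinates, the studentized error of the least squares estimator is $B=Z/S$. Here $Z$ is standard normal in $R^k$ and $\nu S^2$ is an independent $\chi^2_\nu$ variable, with $1\le\nu<\infty$. A two-sided bound over a set $X\subseteq R^k$, not contained in $\{0\}$, is a nonnegative function $\phi$ on $X$. Its coverage probability is
$$p(\phi)=P\{B\in A(\phi)\},\qquad A(\phi)=\{b:|x\cdot b|\le\phi(x)\text{ for all }x\in X\}.$$
The set $A(\phi)$ is closed, convex and symmetric. For $\phi_\lambda=(1-\lambda)\phi_0+\lambda\phi_1$, $0\le\lambda\le1$, we have
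$$A(\phi_\lambda)\supseteq(1-\lambda)A(\phi_0)+\lambda A(\phi_1).\tag{1.1}$$
Average width is linear in $\phi$, so lower bounds for $p(\phi_\lambda)$ control how the least average width depends on the level.

Let $F$ be the distribution function of $|B|$ and let $m_0$ be its mode. Naiman proved that $p$ is concave on the class $\{\phi:\phi(x)\ge m_0|x|\}$. This class contains every bound with coverage above $P(|t_\nu|\le m_0)$ and none with coverage below $F(m_0)$. The two numbers can be far apart: for $k=10$ and $\nu\to\infty$, his Table 1 gives .997 and .468.

The best later result is due to Huang, Tang and Wang (2026, Theorem 1.3); see also Byczkowski, Małecki and Żak (2026). Let $T=T_\nu$ be the $t$ distribution function and put $q(K)=T^{-1}\{P(B\in K)\}$. For convex sets of positive probability, in any dimension, they prove
$$q((1-\lambda)K_0+\lambda K_1)\ge(1-\lambda)q(K_0)+\lambda q(K_1).\tag{1.2}$$
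The normal case $\nu=\infty$ is the inequality of Ehrhard (1983). Thus $q(\phi)=T^{-1}\{p(\phi)\}$ is concave, and $p$ is concave where $p\ge1/2$.

Half-spaces give equality in (1.2), so it cannot be improved for one-sided bounds. For symmetric sets and normal measure, Eskenazis and Moschidis (2021) asked for the best improvement, and Livshyts (2021) conjectured that round cylinders are extremal. We treat this question for the $t$-distribution. Define
$$c_j=\frac{\nu+5j}{3\{2j\nu(j+\nu)\}^{1/2}},\qquad c(k,\nu)=\min_{0<j\le k}c_j,\tag{1.3}$$
where $j$ is real. The minimum occurs at $j=\min(k,\nu/3)$.

Section 2 contains an inequality for normal measure in which the dimension is replaced by the rate of growth of the set under dilation. This is what allows $k$ to be arbitrarily large relative to $\nu$.

In Section 3 we prove the main result (Theorem 3.1). On a fixed compact range of levels, $\exp\{\kappa q(\phi)\}$ is concave for $\kappa=\{(1+\varepsilon)/c(k,\nu)+C\}^{-1}$. The constant $C$ depends only on $\varepsilon$ and the range.

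The examples of Section 4 show that $c(k,\nu)$ is asymptotically best possible as $\min(k,\nu)\to\infty$. In that limit, concavity of $p$ begins at the level $1/2-\{1+o(1)\}c(k,\nu)/(2\pi)^{1/2}$ (Theorem 4.1). To this order the answer is Naiman's $F(m_0)$ when $k\le\nu/3$. When $k/\nu$ stays bounded away from $1/3$ from above, the answer is strictly higher and no longer depends on $k$.

In Section 5 we fix $k$ and $\nu$ and show that the two-sided quantile $T^{-1}\{(1+p)/2\}$ is concave at all sufficiently high levels (Theorem 5.1). This is exactly best possible.

The constant $C$ and the level required in Section 5 come from compactness arguments and are not explicit. We do not determine the best inequality at intermediate levels for fixed $k$ and $\nu$. The proof of one lemma is deferred to the Appendix.

## 2. A dimension-free result for normal measure

By a *family* we mean closed sets $K_t$ with nonempty interior, indexed by an open interval containing 0, such that $\{(x,t):x\in K_t\}$ is convex. A family is *smooth* if the boundary of this set is $C^\infty$, and *regular* if it is smooth and the $K_t$ are bounded. Primes on functions of $t$ denote derivatives at 0, and $\nabla$ acts on $x$ only. By (1.2), $q(K_t)$ is concave in $t$. Hence $yq(K_t/y)$ is concave in $(t,y)$ for $y>0$. Both statements hold for vector $t$ as well.

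Let $\gamma$ be standard normal measure and $\xi_\tau$ standard Brownian motion. For a regular family and $0\le\tau<1$, put
$$U(x,\tau,t)=\Phi^{-1}\{P(\xi_1\in K_t\mid\xi_\tau=x)\},\qquad U_\tau=U(\xi_\tau,\tau,t),$$
$$W(t)=\Phi^{-1}\{\gamma(K_t)\},\qquad e=e(K_0)=\frac{d}{dr}\Phi^{-1}\{\gamma(rK_0)\}\Big|_{r=1}.$$
The use of $U$ comes from Borell (2003). It is concave in $(x,t)$. The Neyman–Pearson lemma gives
$$\Big|\int_Kx\,d\gamma\Big|\le\Phi'(\Phi^{-1}\{\gamma(K)\}),\tag{2.1}$$
with equality, when $0<\gamma(K)<1$, only for half-spaces. Hence $|\nabla U|^2\le1/(1-\tau)$. Since $E\Phi(U_\tau)=\Phi(W)$, the Poincaré inequality bounds $EU_\tau^2$ in terms of $\tau$ and $|W|$ alone. Itô's formula gives
$$\frac{d}{d\tau}E\{U_\tau\Phi'(U_\tau)\}=-E\{U_\tau\Phi'(U_\tau)|\nabla U|^2\}.\tag{2.2}$$
Finally, define
$$\Theta_\tau(t)=E\{U_\tau\Phi'(U_\tau)\}/\Phi'(W(t)),\qquad D_\tau=\Theta_\tau'-(1-\tau)W'.$$

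**LEMMA 2.1.** *Let $0=\tau_0<\dots<\tau_m=1$ and $\Delta_i=\tau_i-\tau_{i-1}$, and suppose $\sum\Delta_ib_i=0$. For every regular family with $|W(0)|\le M$,*
$$-W''\ge2\sum_{i<m}(b_{i+1}-b_i)D_{\tau_i}-e\sum_i\Delta_ib_i^2-C\max_i b_i^2,$$
*where $C$ depends only on $M$ and the partition.*

PROOF. Put $l_i=1+b_it$ and $\lambda_i=l_{i+1}/l_i$. Starting from the indicator $u_m$ of $K_t$, define in turn
$$\bar u_{i-1}(x)=Eu_i(x+l_i\Delta_i^{1/2}Z),\qquad u_{i-1}=\Phi(\lambda_{i-1}\Phi^{-1}(\bar u_{i-1})),$$
stopping at $\bar u_0$. Let $V_{i-1}=l_i\Phi^{-1}(\bar u_{i-1})$, and let $V_m$ be $+\infty$ on $K_t$ and $-\infty$ elsewhere. Then
$$V_{i-1}=l_i\Phi^{-1}\{\gamma(L_{x,t}/l_i)\},\qquad L_{x,t}=\{(z,z_0):z_0\le V_i(x+\Delta_i^{1/2}z,t)\}.$$
By induction each $V_i$ is concave in $(x,t)$. In particular $(1+b_1t)Y(t)$ is concave, where $Y=\Phi^{-1}\{\bar u_0(0)\}$.

Regard $t$, the variances $l_i^2\Delta_i$ and the $\lambda_i$ as independent parameters. Then $Y$ is smooth in them. Indeed, with constants depending on the family, $\bar u_{m-1}$ is bounded away from 1 and bounded below by $\exp\{-C(1+|x|^2)\}$, and each of its derivatives is at most a polynomial in $|x|$ times $\bar u_{m-1}$. Both operations preserve these properties.

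When all $\lambda_i=1$, we have $Y=\Phi^{-1}\{\gamma(K_t/s^{1/2})\}$, where the total variance is $s=1+t^2\sum\Delta_ib_i^2$. At the unperturbed variances, $\partial Y/\partial\lambda_i=\Theta_{\tau_i}(t)$. To first order in $t$, the change of variances leaves $s$ fixed and only moves $\tau_i$. By (2.2), $\partial\Theta_\tau/\partial\tau$ is bounded at each $\tau_i$.

The second derivatives of $\bar u_0(0)$ in the $\lambda_i$ are
$$-E\{U_{\tau_i}^3\Phi'(U_{\tau_i})\}\qquad\text{and}\qquad E\{(1-U_{\tau_i}^2)U_{\tau_j}\Phi'(U_{\tau_j})\},\quad i<j.$$
These are also bounded, and all the bounds depend only on $M$ and the partition. With $d_i=b_{i+1}-b_i$ and $b=\max|b_i|$, we obtain
$$Y'=W'+O(b),\qquad Y''=W''-e\sum\Delta_ib_i^2+2\sum d_i\Theta'_{\tau_i}+O(b^2).$$
Now use $Y''+2b_1Y'\le0$ and $b_1=-\sum d_i(1-\tau_i)$. □

The next lemma describes planar families that nearly give equality in (1.2). Exact equality was characterized by Shenfeld and van Handel (2018) for normal measure and by Huang, Tang and Wang (2026) for the $t$-distribution. We need an infinitesimal statement, which is proved in the Appendix.

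**LEMMA 2.2.** *Let $E_{n,t}$ be smooth families in $R^2$. Let $q_n(t)=q(E_{n,t})$ be computed with $\nu_n\in[1,\infty]$ degrees of freedom. Suppose that $q_n$ is smooth, $q_n(0)\to q_0\in R$, $q_n'=1$ and $q_n''\to0$.*

(a) *Let $f_n$ be the normal velocity of the boundary at $t=0$. For some $L$, the integral of $f_n^2$ over $\partial E_{n,0}\cap\{|x|<L\}$ does not tend to 0.*

(b) *If $\nu_n\to\infty$, then along a subsequence $E_{n,0}$ converges to a half-plane, which is $\{v\le q_0\}$ in suitable orthonormal coordinates $(u,v)$. Near any bounded segment of its edge, $\partial E_{n,t}$ is a graph $v=V_n(u,t)$ for large $n$ and small $t$. At $t=0$,*
$$V_n\to q_0,\qquad\partial_uV_n\to0,\qquad\partial_tV_n\to1$$
*locally uniformly, and $\partial_t^2V_n\to0$ locally in $L^1$.*

(c) *If all $\nu_n=\infty$, then along this subsequence, for each polynomial $\zeta$,*
$$\Big(\int_{E_{n,t}}\zeta\,d\gamma\Big)'\to\Phi'(q_0)\int\zeta(u,q_0)\Phi'(u)\,du.$$

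**THEOREM 2.1.** *For $\varepsilon,M>0$ there is a constant $C$ such that, in every dimension, every regular family of symmetric sets with $|W(0)|\le M$ satisfies*
$$-W''\ge\frac{W'^2}{(3+\varepsilon)e+C}.$$

PROOF. Otherwise, after rescaling $t$, there is a sequence of such families with $W(0)\to q_0$, $W'=1$ and
$$-W''<\{(3+\varepsilon)e+n\}^{-1}.\tag{2.3}$$
Since $e\ge0$, we have $W''\to0$. The function $E\Phi(U_\tau)^2$ increases with $\tau$. By Helly's theorem we may assume that, at $t=0$, it converges for every $\tau$.

Fix $\tau\in(0,1)$ and put
$$E_t=\{(x_1,x_2):\Phi(x_2)\le P(U_\tau\ge x_1)\}.$$
This is a family, by Ehrhard's inequality for the level sets of $U$. It is smooth, because the level sets below the maximum are compact and nonsingular, while the maximum is attained on a null set. Also
$$\gamma(E_t)=\Phi(W(t)),\qquad\int_{E_t}(1-x_1^2)\,d\gamma=E\{U_\tau\Phi'(U_\tau)\}.$$

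Apply Lemma 2.2. Write the normal of the limiting half-plane as $((1-\eta)^{1/2},\eta^{1/2})$. Then $\eta<1$ because the $U_\tau$ are tight, and $U_\tau$ converges in law to $(q_0-\eta^{1/2}Z_1)/(1-\eta)^{1/2}$. The limit of $E\Phi(U_\tau)^2$ is a bivariate normal probability with correlation $\eta$, so it increases strictly with $\eta$. Thus $\eta=\eta(\tau)$ does not depend on the subsequence and is nondecreasing in $\tau$.

The mean of $1-x_1^2$ on the line $v=s$ is $(1-\eta)(1-s^2)$. Hence $\Theta_\tau(0)\to(1-\eta)q_0$, and part (c) gives
$$\Theta_\tau'\to(1-\eta)(1-q_0^2)+(1-\eta)q_0^2=1-\eta.$$
That is,
$$D_\tau\to\tau-\eta(\tau).\tag{2.4}$$

We next show that symmetry forces $\eta(\tau)\le\tau^2$. An even function $h$ satisfies $\operatorname{Var}h(\xi_s)\le(s/2)E|\nabla h(\xi_s)|^2$, since its Hermite expansion has no linear term. Cordero-Erausquin, Fradelizi and Maurey (2004) use symmetry in a similar way.

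Take a smooth $\chi$ with $\chi(0)=0$, $0\le\chi'\le1$ and $\chi'$ compactly supported. Define $\Gamma$ by $\Gamma''(\Phi(x))=\chi'(x)^2/\Phi'(x)^2$. For $\tau<\sigma<1$, Itô's formula gives
$$E\Gamma(\Phi(U_\sigma))-E\Gamma(\Phi(U_\tau))=\frac12\int_\tau^\sigma E|\nabla\chi(U_s)|^2\,ds\ge\int_\tau^\sigma\operatorname{Var}\chi(U_s)\,\frac{ds}{s}.$$
The limiting law of $U_s$ is that of the same variable for a half-line at time $\eta(s)$. So, by the same formula, the limit of the left side is at most $\frac12\int_{\eta(\tau)}^{\eta(\sigma)}(1-r)^{-1}dr$. Letting $\chi$ approach the identity, we obtain
$$\log\frac{1-\eta(\tau)}{1-\eta(\sigma)}\ge\int_\tau^\sigma\frac{2\eta(s)}{1-\eta(s)}\frac{ds}{s}.$$
The integrand increases with $\eta$. Comparison with the corresponding equation, $d\eta/ds=2\eta/s$, gives $1>\eta(\sigma)\ge\eta(\tau)\sigma^2/\tau^2$. Letting $\sigma\to1$ proves $\eta(\tau)\le\tau^2$.

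Now take $\tau_i=i/m$ and $b_i=d\{i-(m+1)/2\}/m$ in Lemma 2.1, with $d>0$. By (2.4),
$$-W''\ge\frac d3\{1-m^{-2}-o(1)\}-\frac{d^2}{12}(e+12C).$$
The maximum over $d$ is $\{1-m^{-2}-o(1)\}^2/\{3(e+12C)\}$. For a sufficiently large fixed $m$, this contradicts (2.3). □

We shall use two bounds on $e$ for symmetric sets. With $W=W(0)$,
$$e\ge\Phi^{-1}\{(1+\Phi(W))/2\}>W.\tag{2.5}$$
Indeed, if $\rho$ is the inradius, then $(1+\delta)K_0$ contains the $\delta\rho$-neighborhood of $K_0$. The Gaussian isoperimetric inequality gives $e\ge\rho$, and $K_0$ lies in a slab of half-width $\rho$.

In the other direction, $e\,\Phi'(W)=\int_{K_0}(k-|x|^2)\,d\gamma$, which for given $W$ is largest for a ball. By the central limit theorem, uniformly for bounded $W$,
$$e=O(k^{1/2})\quad\text{for all }k,\qquad e\le\{1+o(1)\}(2k)^{1/2}\quad\text{as }k\to\infty.\tag{2.6}$$

## 3. A lower bound for the coverage probability

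We write $g$ for the multivariate $t$ density in the dimension under discussion. Hessians $D^2$ are regarded as quadratic forms.

**LEMMA 3.1.** *Let $r$ be the increasing function for which $r(t_\nu)$ has the law of $F_{j,\nu}^{1/2}$, where $j=\infty$ is allowed. As $\min(j,\nu)\to\infty$, uniformly on compact sets,*
$$r\to1,\qquad r'\sim\{(1/j+1/\nu)/2\}^{1/2},\qquad r''/r'\sim c_j.$$
*The probability that $F_{j,\nu}^{1/2}$ lies below its mode is $1/2-\{1+o(1)\}c_j/(2\pi)^{1/2}$.*

PROOF. Up to a constant, the log density is $\ell(r)=(j-1)\log r-\frac12(j+\nu)\log(\nu+jr^2)$, which is concave in $\log r$. For $j=\infty$, take limits. The mode $m$ tends to 1, and at the mode
$$m^2\ell''=-\frac{2(j-1)(\nu+1)}{j+\nu},\qquad m\ell'''=-\Big\{1+\frac{4(j-1)}{j+\nu}\Big\}\ell''.$$
The fourth derivative is $O(|\ell''(m)|)$ near $m$.

Put $a=\ell'''/(3|\ell''|^{3/2})$, evaluated at $m$, so that $a\sim c_j$. By Laplace's method, $x=(r-m)|\ell''(m)|^{1/2}$ has distribution function
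$$\Phi(x)-\tfrac12a(x^2+2)\Phi'(x)+o(a),$$
locally in $C^2$. In the same sense $T=\Phi+O(1/\nu)=\Phi+o(a)$. Inverting gives $x=q+\frac12a(q^2+2)+o(a)$ locally in $C^2$, and all the assertions follow. □

The next two lemmas turn curvature of a family into concavity of $q$. In each we remove part of the curvature and apply (1.2) to what remains.

**LEMMA 3.2.** *Let $E_t=\{x:H(x,t)\le0\}$ be a planar family, where $H$ is smooth and convex, $\nabla H\ne0$, and $q(t)=q(E_t)$ is smooth. Let $f$ be the normal velocity at $t=0$. If $D^2H\ge\delta|\nabla H|\,|dx|^2$ on a relatively open set $O\subseteq\partial E_0$, where $\delta>0$, then*
$$-T'(q(0))\,q''\ge\delta\int_Of^2g\,ds.$$

PROOF. Let $\zeta(x)\ge0$ be smooth and compactly supported. Suppose its support meets $\partial E_0$ only at points of $O$ where $\zeta<\delta|\nabla H|f^2$. On a tangent plane to $\{H=0\}$, $f\,dt$ is the normal component of $dx$. At these points, therefore, the Hessian of $H-t^2\zeta/2$ is positive definite on the tangent plane.

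So $\{H\le t^2\zeta/2\}$ is a family for small $t$. Its probability exceeds that of $E_t$ by $\frac12t^2\int\zeta g|\nabla H|^{-1}ds+o(t^2)$. Apply (1.2) and take the supremum over $\zeta$. □

**LEMMA 3.3.** *In the setting of Lemma 2.2(b), fix $\theta$ and put $Y_n=V_n-\theta u$. Let $0<\kappa_n\to0$. Suppose that on each bounded $u$-interval, at $t=0$ and for large $n$, we have $\partial_uY_n<0$ and the form $-D^2V_n-\kappa_n(dY_n)^2$ is positive definite. Then $\liminf(-q_n''/\kappa_n)\ge1$.*

PROOF. We omit $n$. Fix $L$, and put $y_0=Y(-L,0)$ and $\delta=y_0-Y(L,0)$. The numbers $\delta$ are positive and bounded.

Let $\chi_0$ be the $C^1$ function supported on $[-4,0]$ whose second derivative is $1,-1,1$ on $(-4,-3)$, $(-3,-1)$, $(-1,0)$ respectively. Put $\chi(y)=\delta^2\chi_0((y-y_0)/\delta)$. For fixed $\varepsilon\in(0,1)$, let $\bar\kappa=(1-\varepsilon)\kappa$.

Replace $V$ by $\tilde V=V+\bar\kappa\chi(Y)$ on $[-L-1,7L+1]$. By concavity $Y(7L,0)\le y_0-4\delta$, so for small $t$ nothing changes near the endpoints. For large $n$ and small $t$,
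$$D^2\tilde V=(1+\bar\kappa\chi')D^2V+\bar\kappa\chi''(dY)^2\le0$$
almost everywhere. We therefore obtain a new family.

Its probability exceeds the old one by $\bar\kappa I(t)$, say. The function $I$ is twice differentiable at 0, because $Y(\cdot,0)$ meets the breakpoints of $\chi$ at finitely many points. By Lemma 2.2(b), up to terms $o(1)$, the numbers $I(0),I',I''$ are the integrals against $\Phi'(q_0)\Phi'(u)\,du$ of
$$\chi,\qquad\chi'-q_0\chi,\qquad\chi''-2q_0\chi'+(q_0^2-1)\chi,$$
evaluated at $Y(u,0)$. The new quantile $\tilde q=T^{-1}(T(q)+\bar\kappa I)$ thus satisfies
$$\begin{aligned}0\ge\tilde q''&=q''+\bar\kappa\,\frac{I''+2q_0I'+(1+q_0^2)I(0)}{\Phi'(q_0)}+o(\kappa)\\&=q''+\bar\kappa\int\chi''(Y)\Phi'(u)\,du+o(\kappa).\end{aligned}$$
The last integral is at least $1-4\Phi(-L)$. Let $L\to\infty$ and $\varepsilon\to0$. □

The reduction to the plane uses the following change of variables. It is a form of the rearrangement used by Huang, Tang and Wang (2026), who credit the Cauchy case to Byczkowski and Żak.

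**LEMMA 3.4.** *There is a smooth positive function $G=G_\nu$ on $R^2$, with positive definite Hessian and $\partial G/\partial x_2>0$, such that $(B_1,G(B_1,B_2))$ has the law of $(Z_1/S,1/S)$. As $\nu\to\infty$, uniformly on compact sets,*
$$G\to1,\qquad(2\nu)^{1/2}\nabla G\to(0,1),\qquad\nu D^2G\to dx_1^2+\tfrac56dx_2^2.$$

PROOF. Put $\sigma(x_1)=\{(\nu+x_1^2)/(\nu+1)\}^{1/2}$. Given $B_1=Z_1/S$, the variables $B_2/\sigma(B_1)$ and $1/\{S\sigma(B_1)\}$ have the laws of $t_{\nu+1}$ and $F_{\infty,\nu+1}^{1/2}$. Let $r$ be the increasing map from the first law to the second. Put $G=\sigma r(z)$, where $z=x_2/\sigma$. Then the laws agree, and
$$D^2G=(r-zr')\sigma''\,dx_1^2+(r''/\sigma)(dx_2-z\sigma'\,dx_1)^2.$$
The limits follow from Lemma 3.1.

Applying (1.2) to balls and letting the dimension grow shows that $r^{-1}$ is concave. Thus $r$ is convex. It is also analytic and not linear. Both laws have upper tails of the form $Cz^{-\nu-1}\{1+O(z^{-2})\}$, so $r$ has an asymptote through the origin at $+\infty$. It follows that $r-zr'>0$.

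Finally, $r''>0$ outside a discrete set. The same is true with $\nu+1$ in place of $\nu$, so each level curve of $G_{\nu+1}$ contains a point where $D^2G_{\nu+1}$ is positive definite. With $\nu+1$ degrees of freedom, the family $\{G_{\nu+1}\le t_0+t\}$ has quantile $r^{-1}(t_0+t)$. Lemma 3.2 shows that $(r^{-1})''<0$ everywhere. Hence $r''>0$ everywhere. □

**THEOREM 3.1.** *For $\varepsilon\in(0,1)$ and $M>0$ there is a constant $C\ge1$ with the following property. For any $k$ and $\nu$, put*
$$\kappa=\Big\{\frac{1+\varepsilon}{c(k,\nu)}+C\Big\}^{-1}.$$
*If $\phi_0$ and $\phi_1$ are two-sided bounds over any $X\subseteq R^k$ with $|q(\phi_i)|\le M$, then for $0\le\lambda\le1$,*
$$\exp\{\kappa q(\phi_\lambda)\}\ge(1-\lambda)\exp\{\kappa q(\phi_0)\}+\lambda\exp\{\kappa q(\phi_1)\}.\tag{3.1}$$

PROOF. It is enough to prove that $q(t)=q(K_t)$ satisfies
$$-q''\ge\kappa q'^2\tag{3.2}$$
for regular symmetric families with $|q(0)|\le M+1$. To see this, approximate the $A(\phi_i)$ from inside by smooth symmetric bodies of positive curvature, and interpolate linearly. By (1.2), $q>-M-1$ along the interpolation. Let $\Psi(q)=\exp(\kappa q)$ for $q\le M$, continued by its tangent line. By (3.2) and (1.2), $\Psi(q(t))$ is concave. Passing to the limit and using (1.1) gives (3.1).

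Suppose that (3.2) fails for every $C$. Then there is a sequence of families, with varying $k$ and $\nu$, for which $q(0)\to q_0$, $q'=1$ and
$$-q''<\kappa_n=\{(1+\varepsilon)/c(k,\nu)+n\}^{-1}.\tag{3.3}$$

*Reduction to the plane.* Put $W(t,y)=\Phi^{-1}\{\gamma(K_t/y)\}$, $w=yW$ and $e=e(K_t/y)$. The function $w$ is concave. By (2.5),
$$a=-\partial w/\partial y=e-W$$
is positive, and it is bounded away from 0 when $W$ is bounded.

Along a line $(t,y)=(t_0+t_1s,y_0+y_1s)$, the sets $K_t/y$ form a regular family in the parameter $s/y$, since projective maps preserve convexity. Theorem 2.1 and the chain rule therefore give
$$-D^2w\ge\frac{(dw-W\,dy)^2}{y\{(3+\varepsilon)e+C\}},$$
where $C$ depends only on $\varepsilon$ and a bound for $|W|$.

The function $H(x,t)=x_1-w(t,G(x))$ is convex. By Lemma 3.4, the smooth planar family $E_t=\{H\le0\}$ has probability $E\Phi(W(t,1/S))=P(B\in K_t)$. On its boundary $W=x_1/G$, and on the tangent planes $dw=dx_1$. On those planes, then,
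$$D^2H\ge\frac{(dx_1-W\,dG)^2}{G\{(3+\varepsilon)e+C\}}+aD^2G.\tag{3.4}$$

Suppose that $\nu$ is constant along a subsequence. On each bounded part of $\partial E_0$, $a$ is bounded away from 0 and $|\nabla H|=O(1+a)$. Since $D^2H\ge aD^2G$, Lemma 3.2 applies there with $\delta$ independent of $n$. As $q''\to0$, this contradicts Lemma 2.2(a). Hence $\nu\to\infty$, and we pass to the subsequence of Lemma 2.2(b).

All limits below are uniform on bounded parts of $\partial E_0$. The normals converge, and $\nabla H=(1,0)+a\nabla G$. Thus $a/(2\nu)^{1/2}$ tends to a constant $b\in[0,\infty]$, and the $v$-axis has direction $(1,b)/(1+b^2)^{1/2}$. Also $-D^2V=D^2H/\partial_vH$ on the tangent planes.

We verify the hypothesis of Lemma 3.3 with $(1+\varepsilon/3)\kappa_n$ in place of $\kappa_n$. This will contradict (3.3).

*The case $b>0$.* Here $e\sim a\to\infty$. By (2.6), $k\to\infty$ and $b^2\le\liminf k/\nu$. By (3.4),
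$$-(2\nu)^{1/2}D^2V\ge Q-o(1)|dx|^2,$$
where
$$Q=(1+b^2)^{-1/2}\Big[\Big\{\frac1{(3+\varepsilon)b}+2b\Big\}dx_1^2+\frac{5b}3dx_2^2\Big].$$
For $b=\infty$, this and the next formula are read as limits. The form $Q$ is positive definite. In the coordinates $(u,v)$, its coefficient of $dv^2$ satisfies
$$(1+\varepsilon/3)Q_{vv}\ge\frac{1+6b^2+5b^4}{3b(1+b^2)^{3/2}}=\frac{1+5b^2}{3b(1+b^2)^{1/2}}.$$
The right side equals $(2\nu)^{1/2}c_j$ at $j=b^2\nu$. It is therefore at least $\{1-o(1)\}(2\nu)^{1/2}c(k,\nu)$.

Write $Q=Q_{vv}(dv-\theta_0du)^2+Q_0du^2$, where $Q_0>0$. Choose $\theta\ne0$ close to $\theta_0$, and reverse $u$ if necessary so that $\theta>0$. Then $\partial_uY\to-\theta<0$. Since $(1+\varepsilon/3)^2<1+\varepsilon$, the hypothesis holds.

*The case $b=0$.* Now $(u,v)=(x_2,x_1)$, $\partial_vH\to1$ and $e=o(\nu^{1/2})$. We have
$$3c(k,\nu)\le3c_k\le(2k)^{-1/2}+5(2\nu)^{-1/2}.$$
If $k\to\infty$, (2.6) gives $3e\,c(k,\nu)\le1+o(1)$. If $k$ stays bounded, then $\kappa_ne\to0$. In either event, the coefficient of the square in (3.4) eventually exceeds $(1+\varepsilon/2)\kappa_n$, and we replace it by that number.

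Since $(W\,dG)^2=O(\nu^{-1})|dx|^2$,
$$(1+\varepsilon/2)\kappa_n(dx_1-W\,dG)^2\ge(1+2\varepsilon/5)\kappa_n\,dx_1^2-O(\kappa_n/\nu)|dx|^2.$$
The term $aD^2G$ strictly dominates the error. Finally $\partial_uV<0$, because $\partial G/\partial x_2>0$. The hypothesis holds with $\theta=0$. □

For a measure $\mu$ on $X$, let $w_\mu(q)$ be the infimum of $\int\phi\,d\mu$ over measurable two-sided bounds with coverage at least $T(q)$. Suppose it is finite on $[-M,M]$.

**COROLLARY 3.1.** *With $\kappa$ as in Theorem 3.1 and $-M\le q_0<q_1<q_2\le M$,*
$$w_\mu(q_2)\ge w_\mu(q_1)+\{w_\mu(q_1)-w_\mu(q_0)\}\frac{\exp(\kappa q_2)-\exp(\kappa q_1)}{\exp(\kappa q_1)-\exp(\kappa q_0)}.$$

PROOF. By shrinking a bound, we may assume its coverage is exactly the one required. Then (3.1) says that $w_\mu$ is a convex function of $\exp(\kappa q)$. □

## 4. Examples

(i) *Scheffé bounds on a subspace.* Let $X$ be a subspace of dimension $j\le k$, and let $\phi(x)=\rho j^{1/2}|x|$. Then $q(\phi)=r^{-1}(\rho)$, with $r$ as in Lemma 3.1. The function $\exp(\kappa q)$ is concave in $\rho$ on an interval if and only if $\kappa\le r''/r'$ at the corresponding levels.

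Take $j=\min(k,\lceil\nu/3\rceil)$. Then $r''/r'\sim c(k,\nu)$. So on any fixed interval of levels, (3.1) fails for $\kappa=(1+\varepsilon)c(k,\nu)$ once $\min(k,\nu)$ is large.

(ii) *The full Scheffé bound.* For $j=k$ we obtain $c_k$. If $k/\nu\to\infty$, then $c_k/c(k,\nu)\to5/4$. Thus the full Scheffé bound need not be extremal, even asymptotically.

Let $\beta(k,\nu)$ be the infimum of the levels $\beta>0$ such that, for every $X\subseteq R^k$, $p$ is concave on the two-sided bounds with $p\ge\beta$. This set of bounds is convex by (1.2).

**THEOREM 4.1.** *For all $k$ and $\nu$, the quantity $\{1/2-\beta(k,\nu)\}\min(k,\nu)^{1/2}$ lies between two positive absolute constants. As $\min(k,\nu)\to\infty$,*
$$\frac12-\beta(k,\nu)\sim\frac{c(k,\nu)}{(2\pi)^{1/2}},\qquad\frac12-F(m_0)\sim\frac{c_k}{(2\pi)^{1/2}}.$$
*In particular, $1/2-\beta(k,\nu)\sim2/\{3(\pi\nu)^{1/2}\}$ as $\nu\to\infty$, uniformly in $k\ge\nu/3$.*

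PROOF. Along a regular symmetric family,
$$p''=T'(q)\Big\{q''-\frac{(\nu+1)q}{\nu+q^2}\,q'^2\Big\}.$$
By (3.2) with $M=1$, and by (1.2), this is nonpositive for $q\ge-\kappa\nu/(\nu+1)$. Approximating as before gives $\beta(k,\nu)\le T(-\kappa\nu/(\nu+1))$.

In example (i), $p$ is strictly convex in $\rho$ below the mode of $F_{j,\nu}^{1/2}$. So $\beta(k,\nu)$ is at least the probability given in Lemma 3.1. The asymptotic assertions follow, the one for $F(m_0)$ by taking $j=k$.

The first assertion follows from the same two bounds, since $\kappa$ and $c(k,\nu)$ are both of order $\min(k,\nu)^{-1/2}$. For bounded $\min(k,\nu)$, use $\beta\ge0$ in place of the second bound. □

For $\nu=12$, the values of $F(m_0)$ at $k=2,4,6,8,\infty$ are .359, .389, .392, .391 and .369. The limiting formula $1/2-2/\{3(\pi\nu)^{1/2}\}$ gives .391.

## 5. An exact result at high levels

Let $s(\phi)=T^{-1}\{(1+p(\phi))/2\}$. This is the critical value of a single two-sided $t$-interval with the same coverage as $\phi$.

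We use the following theorem of Latała and Oleszkiewicz (1999). If a symmetric convex set $K$ and a symmetric slab $L$ satisfy $\gamma(K)\ge\gamma(L)$, then $\gamma(rK)\ge\gamma(rL)$ for all $r\ge1$.

**THEOREM 5.1.** *For every $k$ and $\nu$ there is $\alpha_0>0$ such that, for every $X\subseteq R^k$, the function $s$ is concave on the two-sided bounds with $p>1-\alpha_0$.*

When $X$ is a single point, $s$ is linear. Hence any function of $p$ that is concave in this range for every $X$ is a concave function of $s$, and the theorem cannot be improved there.

PROOF. For $0<\alpha<1$, put
$$s_\alpha=T^{-1}(1-\alpha/2),\qquad J(\alpha)=2T'(s_\alpha)(\nu+s_\alpha^2)/s_\alpha.$$
Differentiation gives $dJ/d\alpha=\nu+\nu/s_\alpha^2$. By the approximation used in Theorem 3.1 and the chain rule, it suffices to prove
$$(\nu+1)p'^2\le-p''J(\alpha)\tag{5.1}$$
for regular symmetric families with $\alpha=1-p(0)$ small.

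Let $\rho$ be the inradius of $K=K_0$. Choose coordinates so that $K\subseteq\{|x_1|\le\rho\}$. Let $D$ be the part of this slab outside $K$, and put $\bar\alpha=2\{1-T(\rho)\}=\alpha-P(D)$, where $P$ is the law of $B$. Define
$$\delta=\frac{\nu}{\nu+\rho^2},\quad\lambda=1-\delta,\quad\Lambda=\operatorname{diag}(1,\lambda,\dots,\lambda),\quad\ell=\frac{\nu+k}{\nu+|x|^2},\quad\psi=\ell\,(\rho^2-x_1^2),$$
and $\bar x=(0,x_2,\dots,x_k)$. Since $\rho\ge s_\alpha$, we have $\delta\to0$ as $\alpha\to0$. Constants implied below depend only on $k$ and $\nu$.

For a vector field $Y$, write $\mathcal DY=-g^{-1}\operatorname{div}(gY)$. Since $\nabla\log g=-\ell x$,
$$\mathcal D(\Lambda x)=\lambda(\nu+1)-1-\delta\psi.$$
On $\partial K$ the outer normal $n$ satisfies $n\cdot x\ge\rho\ge|x_1|$. Hence $0\le n\cdot\bar x\le2\,n\cdot x$, and $n\cdot\Lambda x=\{1+O(\delta)\}\,n\cdot x>0$.

Naiman integrates along rays. We use instead the curves $\exp(\tau\Lambda)x$, $x\in\partial K$, which are chosen to give equality for a slab. Let $\tau(x,t)$ be the time at which the curve meets $\partial K_t$. Convexity of the family gives $n\cdot(\tau''\Lambda x+\tau'^2\Lambda^2x)\le0$. Changing variables, we obtain
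$$p'=\int_{\partial K}\tau'\,(n\cdot\Lambda x)\,g,\qquad-p''\ge\int_{\partial K}\tau'^2\,\Pi\,(n\cdot\Lambda x)\,g,$$
where
$$\Pi=\mathcal D(\Lambda x)+\frac{n\cdot\Lambda^2x}{n\cdot\Lambda x}=\lambda(\nu+1)-\delta\Big\{\psi+\lambda\frac{n\cdot\bar x}{n\cdot\Lambda x}\Big\}.$$
Both terms in braces are nonnegative and bounded, so $\Pi>0$ for small $\delta$. The Cauchy–Schwarz inequality gives $(\nu+1)p'^2\le-p''I$, where
$$I=\frac1\lambda\int_{\partial K}(n\cdot\Lambda x)\,g+\frac{\delta\{1+O(\delta)\}}{\nu+1}\int_{\partial K}n\cdot(\psi x+\bar x)\,g.$$

Apply the divergence theorem on $D$. Through the faces of the slab, $g\Lambda x$ has flux $2\rho T'(\rho)=\lambda J(\bar\alpha)$, and $g(\psi x+\bar x)$ has flux zero. On $D$ we have $\ell=O(\delta)$ and
$$\mathcal D(\psi x+\bar x)=(\nu+1)(1+\psi)+\ell\rho^2+O(\delta).$$
Consequently
$$I=J(\bar\alpha)+\nu P(D)+\frac{\delta}{\nu+1}\int_D\ell\rho^2\,dP+O(\delta^2)P(D).$$
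Since $\delta\le\nu/\rho^2$, the inequality $I\le J(\alpha)$, and with it (5.1), follows from
$$\frac1{\nu+1}\int_D\ell\rho^2\,dP+O(\delta)P(D)\le\int_{\bar\alpha}^{\alpha}(\rho/s_a)^2\,da.\tag{5.2}$$

Suppose (5.2) fails along a sequence with $\alpha\to0$. Then $k\ge2$, since otherwise $D$ is empty. We may assume that the norms with unit balls $K/\rho$ converge to a seminorm $N$. It satisfies $|x_1|\le N(x)\le|x|$.

*First suppose $N\not\equiv|x_1|$.* Put $M_j=EN(Z)^j/E|Z_1|^j$. After scaling by $\rho$, the density is asymptotically proportional to $|x|^{-\nu-k}$. Divide (5.2) by $\bar\alpha$ and use polar coordinates. The left and right sides tend to
$$\frac{\nu}{\nu+2}(M_{\nu+2}-1)\qquad\text{and}\qquad\frac{\nu}{\nu+2}(M_\nu^{1+2/\nu}-1).$$

We compare these by the moment argument of Latała and Oleszkiewicz. By their theorem,
$$h(r)=P\{N(Z)>r\}-P\{M_\nu^{1/\nu}|Z_1|>r\}$$
changes sign at most once, from positive to negative. Also $\int_0^\infty hr^{\nu-1}dr=0$. The function $h$ is not identically zero: $N$ has rank at least two, so $P\{N(Z)\le r\}=O(r^2)$. Therefore $\int_0^\infty hr^{\nu+1}dr<0$. This says $M_{\nu+2}<M_\nu^{1+2/\nu}$, a contradiction.

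*Now suppose $N\equiv|x_1|$.* The right side of (5.2) is at least $P(D)$. It is therefore enough to show that the mean of $\ell\rho^2$ over $D$ is at most $\nu+o(1)$.

Scale by $\rho$ and fix a large $L$. Where $|\bar x|>L$, we have $\ell\rho^2\le(\nu+k)/L^2<\nu$. Where $|\bar x|\le L$, the set $D$ lies within $o(1)$ of the faces $x_1=\pm1$. There $\ell\rho^2\to(\nu+k)/(1+|\bar x|^2)$, which decreases with $|\bar x|$.

On this part, the total thickness of $D$ is a convex function of $\bar x$ vanishing at 0. Its ratio to $|\bar x|$ is therefore nondecreasing along rays. So, by Chebyshev's association inequality, replacing the thickness by $|\bar x|$ can only raise the mean. Up to $o(1)$, the mean over this part is at most
$$(\nu+k)\,\frac{\int_0^Lr^{k-1}(1+r^2)^{-(\nu+k)/2-1}\,dr}{\int_0^Lr^{k-1}(1+r^2)^{-(\nu+k)/2}\,dr}.$$
This tends to $\nu$ as $L\to\infty$, which again gives a contradiction. □

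**REMARK 5.1.** No single $\alpha_0$ serves for all $k$ and $\nu$. In the normal limit, $s$ is a convex, analytic, nonlinear function of $q$, so its second derivative is positive at arbitrarily high levels. At any such fixed level, $r''/r'\to0$ in example (i). Hence $s$ is strictly convex in $\rho$ there once $\min(k,\nu)$ is large.

## APPENDIX

**Proof of Lemma 2.2.** We omit $n$ where possible and pass to subsequences freely.

*Step 1. Polar coordinates.* We use the representation in Naiman's Lemma 2.1, with a different center. The probabilities of the $E_{n,0}$ are bounded away from 0. We may therefore assume that all these sets contain a fixed disc, with center $x_0$.

Let $R(\theta,t)$ be the distance from $x_0$ to $\partial E_t$ in direction $\theta$. It is concave in $t$, and is either infinite for all small $t$ or finite and smooth. At $t=0$, let $x$ be the corresponding boundary point, and put
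$$z=R'/R,\qquad\omega=R^2g(x),\qquad\tilde\omega=\omega\,\{\ell\,x\cdot(x-x_0)-1\},\qquad\ell=\frac{\nu+2}{\nu+|x|^2}.$$
Uniformly in $n$, the function $\omega$ is bounded and tends to 0 as $R\to\infty$. Also $\tilde\omega\ge-C\omega$ everywhere, and $\tilde\omega\ge\omega$ for $R\ge L_0$, where $L_0$ is fixed.

Integrating over the directions with $R<\infty$, we have
$$p'=\int z\omega\,d\theta,\qquad-p''\ge\int\frac{|R''|}{R}\,\omega\,d\theta+\int z^2\tilde\omega\,d\theta,\tag{A.1}$$
with equality for regular families. Where $R\le L_0+1$, this is differentiation under the integral. In the other directions the radial integral is concave in $t$ near 0, so monotone convergence and Fatou's lemma apply.

*Step 2. Compactness.* By (A.1), $\int z^2\omega$ is finite. It is bounded away from 0, because $q'=1$. Rescale $t$ so that $\int z^2\omega=1$. Then $q'$ and $p'$ are bounded, $q''\to0$, and
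$$p''=T''(q)q'^2+o(1).\tag{A.2}$$
Hence $\int|R''|\omega/R$ and $\int z^2|\tilde\omega|$ are bounded. By the Cauchy–Schwarz inequality, $\int_{R>L}|z|\omega\to0$ as $L\to\infty$, uniformly in $n$.

We claim that along no subsequence can we have
$$\int_{R\le L}z^2\omega\,d\theta\to0\quad\text{for every }L.\tag{A.3}$$
For then $p'\to0$, so $p''\to0$ by (A.2), whereas (A.1) gives $-p''\ge1-o(1)$. On bounded parts of the boundary, $z$ is comparable to the normal velocity and $d\theta$ to arc length. This proves (a).

The gauges $N_n=1/R(\cdot,0)$ converge uniformly to the gauge $N$ of a convex set $E$. The second fundamental form of the boundary surface is semidefinite. In the coordinates $(\theta,t)$, its determinant condition reads
$$(\partial_\theta z)^2\le(N_n+\partial_\theta^2N_n)\,|R''|.\tag{A.4}$$
The nonnegative measures $N_n+\partial_\theta^2N_n$ have bounded mass and converge weakly to $N+\partial_\theta^2N$. On each compact arc of $\{N>0\}$, the $z_n$ therefore have uniformly bounded variation. We may assume that they converge boundedly on each such arc.

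*Step 3. The limit is a half-plane.* Let $\nu_n\to\infty$.

For this step we may assume the families are regular. Indeed, truncate the convex set in $R^3$ and approximate it by smooth convex bodies. The resulting concave quantile functions converge to $q_n$, together with their first derivatives. By the mean value theorem, their second derivatives come arbitrarily near $q_n''(0)$ at points arbitrarily near 0. Moving the origin of $t$ to such a point and rescaling preserves the hypotheses and the limit $E$.

We may also replace $g$ by the normal density $g_\infty$. Uniformly on $R^2$,
$$g_\infty\le\{1+o(1)\}g,\qquad g_\infty\le\{1+o(1)\}\ell g.$$
Together with local convergence, these give $\omega_\infty\le\{1+o(1)\}\omega$ and $\tilde\omega_\infty\le\tilde\omega+o(1)(|\tilde\omega|+\omega)$. So the replacement changes $p$ and $p'$ by $o(1)$, and raises $-p''$ by at most $o(1)$. By Ehrhard's inequality, $W''\to0$.

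Next we show that $W'$ stays away from 0. Let $\zeta$ be smooth and compactly supported, and put $C=\sup|\nabla\zeta|^2$. For real $b$, the function
$$\exp\{-|x|^2/2+bt\zeta(x)-Cb^2t^2\}\,1_{E_t}(x)$$
is log-concave in $(x,t)$ for small $t$. By Prékopa (1973), so is its integral over $x$. If $m(t)$ is the conditional mean of $\zeta$ on $E_t$, it follows that $(\log p)''+2bm'\le2Cb^2$ for all $b$.

If $W'\to0$, then $(\log p)''\to0$, so $m'\to0$ and $\int\zeta z\omega_\infty\,d\theta\to0$. Since $\zeta$ is arbitrary, the limit of the $z_n$ vanishes almost everywhere on $\{N>0\}$. This gives (A.3), which is impossible.

Now apply Lemma 2.1 with two time intervals. In the plane $e$ is bounded, so $W''\to0$ implies $D_\tau\to0$ for every $\tau$. On the other hand, (2.2) gives
$$D_\tau=\tau\{W'(1-|\nabla U|^2)-2W\nabla U\cdot\nabla\partial_tU\}+o(\tau)\quad\text{as }\tau\to0,\tag{A.5}$$
with the derivatives of $U$ taken at $(0,0,0)$.

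The remainder is uniform in $n$. To see this, note that $\partial_t\Phi(U(y,\tau,t))$ at $t=0$ is the integral against $z\omega_\infty\,d\theta$ of the ratio of the $N(y,(1-\tau)I)$ density to $g_\infty$ at $x$. For $\tau\le1/2$, this ratio and its derivatives are bounded by polynomials times $\exp(|x||y|)$. By the Cauchy–Schwarz inequality and $|U|\le C(1+|y|)$, the derivatives of $U$ and $\partial_tU$ in $(y,\tau)$, of any fixed order, are $O(\exp(C|y|^2))$ uniformly in $n$.

Since $U$ is concave in $(y,t)$, we have $|\nabla\partial_tU|^2\le C|W''|\to0$ at $(0,0,0)$. So (A.5) forces $|\nabla U|\to1$ there. Thus $E$ gives equality in (2.1), and is a half-plane.

*Step 4. Conclusion.* Return to the original families, normalized as in Step 2. Now $N+\partial_\theta^2N=0$ on the half-circle $\{N>0\}$. By (A.4), $z_n$ tends to a constant $z_0$ uniformly on compact arcs. Since (A.3) is impossible, $z_0\ne0$.

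Consider the half-plane $E$ dilated about $x_0$ by $1+z_0t$. Its normal quantile is linear in $t$, and its $p'$ is the limit of ours. By (A.2), its $p''$ is also the limit of ours. That is, $-p''\to z_0^2\int\tilde\omega_\infty\,d\theta$, where the integral refers to $E$. For large $L$, (A.1) gives
$$\limsup\Big\{\int\frac{|R''|}R\,\omega\,d\theta+\int_{R>L}z^2\tilde\omega\,d\theta\Big\}\le z_0^2\int_{R>L}\tilde\omega_\infty\,d\theta.$$
Letting $L\to\infty$ shows that $R''\to0$ in $L^1$ on compact arcs of $\{N>0\}$.

The limits of $V$ and $\partial_uV$ follow from concavity, which also gives $\partial_u^2V\to0$ locally in $L^1$. Both $\partial_tV$ and $q'$ tend to $z_0\operatorname{dist}(x_0,\partial E)\ne0$.

The tangent vectors to the surface at fixed $u$ and at fixed $\theta$, each with $dt=1$, differ by a bounded vector tangent to $\partial E_0$. By semidefiniteness,
$$|\partial_t^2V|\le C(|R''|+|\partial_u^2V|).$$
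Restoring the normalization $q'=1$ proves (b).

For (c), the derivative equals $\int\zeta z\omega\,d\theta$. Differentiation is justified because concavity and positivity give $|\partial_tR|\le C_nR$ near $t=0$. The integrand converges uniformly on compact arcs of $\{N>0\}$, and the Cauchy–Schwarz inequality controls the remaining directions. □

## REFERENCES

BOHRER, R. (1973). An optimality property of Scheffé bounds. *Ann. Statist.* **1** 766–772.

BORELL, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* **337** 663–666.

BYCZKOWSKI, T., MAŁECKI, J. and ŻAK, T. (2026). Ehrhard-type inequalities for radial measures. arXiv:2611.27935.

CORDERO-ERAUSQUIN, D., FRADELIZI, M. and MAUREY, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214** 410–427.

EHRHARD, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53** 281–301.

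ESKENAZIS, A. and MOSCHIDIS, G. (2021). The dimensional Brunn–Minkowski inequality in Gauss space. *J. Funct. Anal.* **280** 108914.

HUANG, Y., TANG, S. and WANG, S. (2026). From Cauchy to Gaussian: sharp lower deviations and Ehrhard-type inequality. arXiv:2610.14880.

LATAŁA, R. and OLESZKIEWICZ, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* **27** 1922–1938.

LIVSHYTS, G. V. (2021). On a conjectural symmetric version of Ehrhard's inequality. arXiv:2103.11433.

NAIMAN, D. Q. (1984). Average width optimality of simultaneous confidence bounds. *Ann. Statist.* **12** 1199–1214.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

SHENFELD, Y. and VAN HANDEL, R. (2018). The equality cases of the Ehrhard–Borell inequality. *Adv. Math.* **331** 339–386.
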